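# SoftCut: Work-Optimal Parallel Variance Reduction with Linear Speedup on $n^{2/3}$ Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce SoftCut, a parallel method for smooth, strongly convex finite sums. Like the best serial methods, it halves the error with $O(n+\sqrt{n\kappa})$ gradient evaluations. It arranges them in a number of rounds governed by the whole distribution of feature frequencies, whereas earlier guarantees depend on the largest frequency. For every regularized linear model with smooth convex losses, sparse or dense, we obtain a theoretical linear speedup on $n^{2/3}$ cores. Previous worst-case guarantees stop at $\sqrt n$ once $\kappa\ge n$. Among zero-respecting methods, our dependence on the overlap between cores is optimal up to a constant for linear models, and up to a logarithm for a prescribed frequency distribution. The main tool is a randomized center-of-gravity step that tolerates the noise of variance-reduced gradients without larger batches.

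## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$
The $f_i$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu$. Accelerated variance reduction solves (1) with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ evaluations of the gradients $f_i'$ (Allen-Zhu, 2018), which is essentially optimal (Woodworth and Srebro, 2016). We ask how many of these evaluations can run concurrently without increasing their total number.

Since Niu et al. (2011), answers have been phrased in terms of $\Delta$, the largest fraction of the $f_i$ that share a feature. Leblond et al. (2017) prove that ASAGA keeps its serial rate when the overlap between iterations is $\tau=O(\Delta^{-1/2}\max\{1,n/\kappa\})$ and $\tau=O(n)$. They also find that $\Delta$ is of order one on all their datasets, since one common feature is enough to make it so. They leave open the search for a bound that reflects the full sparsity distribution. Leblond et al. (2018) and Zhou et al. (2021) raise the question again.

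We answer it for problem (1), using a new algorithm. The relevant quantity turns out to be, up to a logarithm,
$$
\text{the largest }k\text{ such that }k\text{ features each occur in a fraction at least }k^2/\kappa\text{ of the }f_i .
$$
A few common features barely change this number.

**Contributions.** Section 2 defines the *effective depth* $N(H)$ of a matrix $H$ bounding the curvature of $f$. It is at most $(\omega\kappa)^{1/3}$ when the average support size is $\omega$, and at most $\kappa^{1/3}$ for linear models. Section 3 presents SoftCut. Our main result is that, for any overlap $\tau\le n$, it halves the error in
$$
O\big(n+\sqrt{n\kappa}+\tau N(H)\big)
$$
expected iterations. There are no hidden logarithms, the algorithm is not given $H$, and running times may depend on the samples. Section 4 gives lower bounds for the last term. Our results count gradient evaluations and rounds. SoftCut synchronizes between rounds, and Section 3.3 describes its additional arithmetic.

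**Related Work.** Lock-free variance reduction is analyzed by Mania et al. (2017), Leblond et al. (2017, 2018) and, with acceleration, Zhou et al. (2021). The strongest general guarantee we know comes from synchronous mini-batching. Katyusha with batches of size $\tau$ costs $O(n+\sqrt{n\kappa}+\tau\sqrt{L_f/\mu})$ per halving, where $L_f\le\Delta L$ is the smoothness constant of $f$ (Allen-Zhu, 2018).

With exact gradients, it is classical that a few large eigenvalues of a quadratic are cheap (Axelsson and Lindskog, 1986). Liu et al. (2023) obtain $\tilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ full gradients for quadratics, including the exponent $1/3$ under a trace bound, with extensions to Lipschitz Hessians. Karmarkar et al. (2026) obtain the analogous exponent for matrix games. Bubeck and Lee (2016) combine acceleration with centers of localization sets. In (1), a method that uses $N$ full gradients costs $nN$ evaluations. Our task is to remove this product. The corresponding question for general stochastic oracles is posed by Marsden et al. (2025), whose cutting-plane bound loses a factor of the dimension when only the variance is controlled.

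SoftCut borrows several ideas:

- the SVRG estimator (Johnson and Zhang, 2013) and the loopless Katyusha coupling (Kovalev et al., 2020);
- centroid cuts (Levin, 1965; Newman, 1965);
- exponential weights with Gaussian comparators (Kakade and Ng, 2004; van der Hoeven et al., 2018);
- optimistic hints (Rakhlin and Sridharan, 2013);
- damping an accelerated step after the query (Carmon et al., 2022).

**Notation.** Let $x^*$ be the minimizer, $\|x\|_A^2:=x^\top Ax$ and $\log_+:=\max\{0,\log\}$. We write $D_i(x,y):=f_i(x)-f_i(y)-\langle f_i'(y),x-y\rangle$ and $D:=\frac1n\sum_iD_i$. The *error* of $x$ is
$$
\mathcal E(x):=\langle f'(x),x-x^*\rangle=f(x)-f(x^*)+D(x^*,x).
$$
Strong convexity gives $\mu\|x-x^*\|^2\le\mathcal E(x)\le\|f'(x)\|^2/\mu$. A *round* is a set of queries $f_i'(x)$, all chosen before any of them is answered. The symbol $\mathbb E$ is the full expectation, $\mathbf E$ conditions on everything preceding the batches of the current step, and a superscript $+$ marks a value after that step.

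## 2 Effective Depth

**Curvature Bounds.** A symmetric matrix $H$ is a *curvature bound* for $f$ if $D(x,y)\le\frac12\|x-y\|_H^2$ for all $x,y$. Necessarily $H\succeq\mu I$. We use the standard inequalities
$$
\|f'(x)-f'(y)\|_{H^{-1}}^2\le2D(x,y),\qquad \|f_i'(x)-f_i'(y)\|^2\le2L\,D_i(x,y). \tag{2}
$$
The first follows by evaluating the nonnegative function $D(\cdot,y)$ at $x-H^{-1}(f'(x)-f'(y))$. The second is proved in the same way.

**Definition 1 (Effective depth).** If $H$ has eigenvalues $\lambda_1,\dots,\lambda_d$, let
$$
N(H):=\min\Big\{N\in[1,\infty):\ \sum_{j=1}^d\log_+\frac{\lambda_j}{\mu N^2}\le N\Big\}.
$$
The defining inequality holds for every $N\ge N(H)$.

**Sparse Problems and Linear Models.** Let $S_i$ be the set of coordinates on which $f_i$ depends, and let $p_j$ be the fraction of the $S_i$ that contain $j$. Order the coordinates so that $\Delta=p_1\ge\dots\ge p_d$. Put
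$$
\omega:=\sum_jp_j=\frac1n\sum_i|S_i|,\qquad k_*:=\max\{k\le d:\ k^2\le\kappa p_k\}.
$$
We call (1) a *linear model* if $f_i(x)=\varphi_i(\langle a_i,x\rangle)+\frac\mu2\|x\|^2$ with $\varphi_i$ convex and $a_i\ne0$.

**Proposition 1.**

(a) *The matrix $H=L\operatorname{diag}(p_j)$ is a curvature bound, and*
$$
N(H)\le\min\big\{\sqrt{\Delta\kappa},\ (\omega\kappa)^{1/3},\ 1+k_*+k_*\log\kappa\big\}.
$$

(b) *Suppose also that $k_*<d$ and $p_j\le A(l/j)^\beta p_l$ for all $j\le l$, where $A\ge1$ and $\beta\ge0$. This covers power laws. Then $N(H)\le(1+\beta+\log A)(k_*+1)$.*

(c) *Every linear model has a curvature bound with $N(H)\le\kappa^{1/3}$.*

The proof is in Appendix A.

## 3 Parallel Variance Reduction with Soft Cuts

### 3.1 Exponential Weights Framework

An accelerated method maintains an auxiliary point that takes long gradient steps. We replace this point by a probability density $\pi$, initially $\mathcal N(x_0,\sigma^2I)$, and update it by $\pi^+\propto\pi e^{-\phi}$ for a convex loss $\phi$.

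A linear loss translates a Gaussian, which is an ordinary gradient step. An infinite loss on a half-space is a cutting plane. We use a linear function plus an absolute value, and call the update a *soft cut*. The absolute value narrows $\pi$ in directions of high curvature. Roughly, narrowing $\pi$ along an eigenvector of $H$ takes $\log_+(\lambda_j/(\mu N^2))$ steps, after which acceleration needs $N$ steps. Definition 1 balances these two costs.

### 3.2 On the Difficulty of Cutting with Sampled Gradients

Two obstacles motivate the design.

**A Sampled Cut Can Remove the Optimum.** Take $\kappa=n$ and error $\epsilon$. With $N$ rounds we can afford batches of size $n/N$, whose variance is of order $\mu N\epsilon$. The distance to $x^*$ can be $\sqrt{\epsilon/\mu}$. A sampled cut can therefore be wrong at $x^*$ by $\epsilon\sqrt N$, while the true cut has margin about $\epsilon$. Averaging this noise away would multiply the work by $N$.

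We use the convexity of the individual $f_i$ instead. The three-point identity reads
$$
\langle f_i'(w)-f_i'(y),x^*-y\rangle=D_i(x^*,y)+D_i(y,w)-D_i(x^*,w). \tag{3}
$$
All three divergences are nonnegative. Hence the *first absolute moment* of the left side is bounded by divergences of $f$, with no factor of $\kappa$ or $N$. An absolute-value loss charges $x^*$ for this moment only.

**The Weight of a Cut Depends on the Sample.** A cut must be scaled to the current width of $\pi$. Normalizing a gradient estimate by its own size would bias it. We therefore give the samples random time stamps, evaluate them all in parallel, and add them in stamp order until the sum is large enough. The resulting weight is a stopping time, which preserves unbiasedness.

### 3.3 Analysis setup

A *batch* $\mathcal B$ consists of a Poisson$(b)$ number of independent pairs $(s,i)$, uniform on $[0,1]\times\{1,\dots,n\}$. Define
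$$
\delta_{\mathcal B}(s;x,x'):=\frac1b\sum_{(s',i)\in\mathcal B,\ s'\le s}\big(f_i'(x)-f_i'(x')\big).
$$
Given $N\ge\max\{1,\sqrt{\kappa/n}\}$ and an error bound $\epsilon>0$, set
$$
m:=\sqrt{\kappa/n},\qquad b:=\frac{\sqrt{n\kappa}}N,\qquad \gamma:=\frac1\epsilon,\qquad \sigma^2:=\frac{\theta\epsilon}{\mu N}.
$$
We fix the unoptimized constants $c=2\cdot10^{-5}$, $\eta=10^{-7}$, $\theta=10^{-8}$ and $K=10^9$. Note that
$$
m\le N,\qquad L/b=\mu Nm,\qquad \sigma^2\gamma\mu N=\theta. \tag{4}
$$

Throughout, $z$ and $\Sigma$ are the mean and covariance of the current $\pi$. The algorithm may use their exact values, or any estimates satisfying
$$
\|\bar z-z\|_{\Sigma^{-1}}\le\tfrac1{400},\qquad \Sigma\preceq C\preceq\tfrac32\Sigma. \tag{5}
$$

---

**Algorithm 1: SoftCut$(x_0,\epsilon)$, one phase**

Set $y=\tilde x=x_0$ and $\pi=\mathcal N(x_0,\sigma^2I)$, and compute $f'(\tilde x)$. Repeat the following step until the weights $\chi$ sum to at least $KN$.

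1. Choose $\bar z$ and $C$ satisfying (5).
2. Draw a batch $\mathcal A$ and compute the hint $h=f'(\tilde x)+\delta_{\mathcal A}(1;y,\tilde x)$.
3. Taking $\hat z=\bar z$ if $h=0$, set
$$\hat z=\bar z-\frac{Ch}{80\|h\|_C},\qquad w=\frac{\hat z+m\tilde x+Ny}{1+m+N}.$$
4. Draw an independent batch $\mathcal B$. For $s\in[0,1]$, let
$$u(s)=\gamma\big(sf'(\tilde x)+\delta_{\mathcal B}(s;w,\tilde x)\big),\qquad v(s)=\gamma\,\delta_{\mathcal B}(s;w,y).$$
5. Let $\chi$ be the first $s$ with $\|u(s)\|_C+\|v(s)\|_C\ge c$, or $1$ if there is none. Put $u=u(\chi)$ and $v=v(\chi)$.
6. Replace $\pi$ by the density proportional to $\pi e^{-\phi}$, where
$$\phi(x)=\langle u,x-\hat z\rangle+\tfrac14|\langle v,x-y\rangle|.$$
7. With probability $\chi$, set $y\leftarrow w$. Independently, with probability $\chi m/N$, set $\tilde x\leftarrow w$ and compute $f'(\tilde x)$.

Return one of the points $w$, drawn with probability proportional to its weight $\chi$.

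---

The paths in line 4 are right-continuous, piecewise affine and start at zero. Thus $\chi$ is well defined and almost surely positive. The analysis rests on two properties.

**Property 1 (log-concavity).** *Let $X\sim\pi$ and $a\neq0$. Put $Y=\langle a,X-z\rangle$ and $\rho=\|a\|_\Sigma$. Then:*

(i) *$\Sigma\preceq\sigma^2I$ and $\log\mathbb E_\pi e^{Y}\le\sigma^2\|a\|^2/2$;*

(ii) *the density of $Y$ is at most $1/\rho$, and $\Pr(|Y|>r\rho)\le e^{1-r}$ for all $r\ge0$.*

Indeed, $\pi$ is a Gaussian density of covariance $\sigma^2I$ times a log-concave function. Every such density has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976). Applying this to the exponential tilts of $\pi$ bounds the second derivative of the log-moment generating function, which gives (i). Marginals of $\pi$ are log-concave, and (ii) holds for every centered log-concave variable with standard deviation $\rho$ (Lovász and Vempala, 2007, Section 5).

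**Property 2 (unbiased stopping).** *Condition on everything before $\mathcal B$ is drawn. Let $\psi_1,\dots,\psi_n$ be fixed vectors or scalars with mean $\bar\psi$, and put*
$$
M(s):=\frac1b\sum_{(s',i)\in\mathcal B,\ s'\le s}\psi_i-s\bar\psi .
$$
*Then $\mathbb E_{\mathcal B}M(\chi)=0$ and $\mathbb E_{\mathcal B}\|M(\chi)\|^2=\mathbb E_{\mathcal B}[\chi]\cdot\frac1{bn}\sum_i\|\psi_i\|^2$.*

Here $M$ is a compensated compound Poisson process. Both $M(s)$ and $\|M(s)\|^2-\frac{s}{bn}\sum_i\|\psi_i\|^2$ are martingales, and optional stopping applies because $\chi\le1$.

To compare with asynchronous methods, we use the bounded-overlap model of Leblond et al. (2017). An *iteration* reads shared memory, evaluates at most one $f_i'$, and writes. We count idle iterations too.

**Assumption 1 (bounded overlap).** *With iterations numbered by starting time, iteration $t$ ends before iteration $t+\tau+1$ begins.* The schedule may otherwise depend arbitrarily on the data and the samples.

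**Cost of the moments.** Arithmetic is free in our counts, so we describe what is involved. After $t$ steps, $\pi$ is an explicit Gaussian on the orthogonal complement of the $t$ vectors $v$. On their span it is an explicit log-concave density with $t$ absolute-value terms. A step thus needs $O(td)$ operations beyond processing its batches, plus the estimation of (5) in dimension at most $t$. The latter is the standard log-concave rounding problem, which has randomized polynomial-time algorithms (Lovász and Vempala, 2007). It does not access the data.

### 3.4 Convergence and speedup results

**Theorem 2 (Work and depth of SoftCut).** *Let $H$ be any curvature bound for $f$, let $N\ge\max\{N(H),\sqrt{\kappa/n}\}$, and let $\epsilon_0>0$ satisfy $\epsilon_0\ge\mathcal E(x_0)$. Define $x_{r+1}:=\mathrm{SoftCut}(x_r,2^{-r}\epsilon_0)$. Then*
$$
\mathbb Ef(x_r)-f(x^*)\le\mathbb E\,\mathcal E(x_r)\le2^{-r}\epsilon_0 .
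$$
*In expectation, each phase uses $O(n+\sqrt{n\kappa})$ gradient evaluations and $O(N)$ rounds. The implied constants are absolute.*

Unless $x_0$ is already optimal, one can take $\epsilon_0=\|f'(x_0)\|^2/\mu$.

**Corollary 3 (Speedup condition).** *Suppose Assumption 1 holds with $1\le\tau\le n$. With the smallest $N$ allowed by Theorem 2, a phase can be executed in*
$$
O\big(n+\sqrt{n\kappa}+\tau N(H)\big)
$$
*expected iterations. The serial bound is therefore preserved whenever*
$$
\tau\le\frac{n+\sqrt{n\kappa}}{N(H)}. \tag{6}
$$
*Under (6), one may instead take $N=(n+\sqrt{n\kappa})/\tau$, which requires no knowledge of $H$. For every $\kappa$, a curvature bound satisfying (6) exists if*

- *$\tau\le n^{2/3}$ and the problem is a linear model, or*
- *$\tau\le n^{2/3}/\omega^{1/3}$, whatever the value of $\Delta$.*

As in Leblond et al. (2017), speedup is measured against the serial upper bound.

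**Comparison to related work.** Consider a linear model with $L=\Theta(1)$, $\mu=1/n$ and one dominant common feature. Then $\kappa=\Theta(n)$, $\Delta=\Theta(1)$ and $L_f=\Theta(L)$.

- The guarantees for ASAGA and for the method of Zhou et al. (2021) give linear speedup for $\tau=O(1)$.
- The guarantee for mini-batch Katyusha gives linear speedup for $\tau=O(\sqrt n)$, with $O(\sqrt n)$ rounds per halving.
- For least squares, the full-gradient method of Liu et al. (2023) uses $\tilde O(n^{1/3})$ rounds and $\tilde O(n^{4/3})$ evaluations.
- SoftCut uses $O(n^{1/3})$ rounds and $O(n)$ evaluations per halving, for arbitrary smooth convex losses.

### 3.5 Proof outline

Let $P$ have the eigenvectors of $H$ and the eigenvalues $\min\{1,\mu N^2/\lambda_j\}$. Since $N\ge N(H)$,
$$
P\preceq I,\qquad P\preceq\mu N^2H^{-1},\qquad-\log\det P\le N. \tag{7}
$$
We compare $\pi$ with $\nu:=\mathcal N(x^*,\sigma^2P)$, which appears only in the analysis. Our Lyapunov function is $\mathcal L:=\mathrm{KL}(\nu\|\pi)+\gamma U\ge0$, where
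$$
U:=N\big(f(y)-f(x^*)\big)+N\big(f(\tilde x)-f(x^*)\big)+\tfrac14D(x^*,y).
$$
Put $Z:=\mathbb E_\pi e^{-\phi}$. A step changes the relative entropy by $\mathbb E_\nu\phi+\log Z$. The triangle and Cauchy–Schwarz inequalities give $\mathbb E_\nu\phi\le\phi(x^*)+\frac\sigma4\|v\|_P$. Therefore
$$
\mathcal L^+-\mathcal L\le\big[\phi(x^*)+\gamma(U^+-U)\big]+\log Z+\tfrac\sigma4\|v\|_P. \tag{8}
$$
Define
$$
G:=mD(\tilde x,w)+ND(y,w),\qquad Q:=\gamma\,\mathbf E[\chi G].
$$
The argument has four parts.

- Lemma 1 uses (3) to bound the expected bracket in (8) by $-\frac\gamma2\mathbf E[\chi\mathcal E(w)]-\frac34Q$.
- Lemma 2 shows that, up to noise, $\log Z$ is at most a negative constant whenever $\chi<1$.
- Lemma 3 bounds the noise and the last term of (8) in terms of $Q$.
- Summing the resulting inequality controls both the error and the number of steps.

## 4 Lower bounds

An algorithm started at $0$ is *zero-respecting* if its queries and output are supported on coordinates where some previously returned gradient was nonzero (Carmon et al., 2020). It may be randomized and may use unlimited arithmetic. The class contains ASAGA, Katyusha, and SoftCut with exact moments. For SoftCut, this is because the unseen coordinates remain independent centered Gaussians under $\pi$.

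**Theorem 4 (Rounds are necessary).** *Fix $n$, $L$ and $\mu$ with $\kappa\ge2$, and consider either of the following classes.*

(a) *Problems with prescribed frequencies $p_1\ge\dots\ge p_d$ in $\{1/n,\dots,1\}$, where $\kappa p_d\ge2$. Put $k=k_*$.*

(b) *Linear models, where $\kappa\le n^3$. Put $k=\lfloor\kappa^{1/3}\rfloor$.*

*The class contains a quadratic problem on which every zero-respecting algorithm has $\mathcal E(x)\ge\frac12\mathcal E(0)$ after at most $k/16$ rounds, however many queries each round contains.*

The condition in (a) is mild, since every instance of (1) has $\kappa p_d\ge1$.

A scheduler may run blocks of $\tau+1$ simultaneous iterations, and each block is then one round. Reducing the error below one half of its initial value thus takes $\Omega(\tau k)$ iterations. By Proposition 1, the term $\tau N(H)$ in Corollary 3 is optimal up to $O(\log\kappa)$ in case (a). It is optimal up to a constant for the power laws of Proposition 1(b), and for linear models.

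In particular, for linear models with $2\le\kappa\le n^3$, the largest overlap at which a zero-respecting method can guarantee the serial bound is
$$
\Theta\Big(\frac{n+\sqrt{n\kappa}}{\kappa^{1/3}}\Big).
$$
At $\kappa=n$ this is $\Theta(n^{2/3})$.

## 5 Conclusions and future work

Common features limit parallelism much less than $\Delta$ suggests. Their cost is additive in the number of rounds, and it can be paid without increasing the order of the total gradient work.

These are complexity results. Our constants are very large, and we have run no experiments. The theorem also does not sharpen the analysis of ASAGA itself. A practical version would need a cheaper substitute for the moments of $\pi$. It would also be interesting to obtain the same bound with sparse, lock-free updates.

---

**Appendix Outline:**

- Appendix A bounds the effective depth.
- Appendix B proves the convergence and speedup results.
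- Appendix C constructs the hard instances.

## A Proof of Proposition 1

**(a)** Since $f_i$ depends only on the coordinates in $S_i$,
$$
D_i(x,y)\le\frac L2\sum_{j\in S_i}(x_j-y_j)^2 .
$$
Averaging shows that $H=L\operatorname{diag}(p_j)$ is a curvature bound. In particular $\kappa p_j\ge1$ for all $j$. So $k_*$ is well defined, and all three proposed bounds are at least $1$.

The sum in Definition 1 is $\sum_j\log_+(\kappa p_j/N^2)$.

- It vanishes at $N=\sqrt{\Delta\kappa}$.
- It is at most $\omega\kappa/N^2$, which equals $N$ at $N=(\omega\kappa)^{1/3}$.
- If $N\ge k_*+1$, the terms with $j>k_*$ vanish, because $\kappa p_j\le\kappa p_{k_*+1}<(k_*+1)^2$. The other terms total at most $k_*\log\kappa$.

**(b)** Put $l=k_*+1$. For $N\ge l$ and $j<l$, we have $\kappa p_j/N^2\le p_j/p_l\le A(l/j)^\beta$. The sum is therefore at most
$$
l\log A+\beta\log(l^l/l!)\le l(\log A+\beta).
$$

**(c)** The function $\varphi_i(\langle a_i,\cdot\rangle)$ is $L$-smooth and depends only on the projection onto $a_i$. Hence $\mu I+H_0$ is a curvature bound, where
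$$
H_0:=\frac Ln\sum_i\frac{a_ia_i^\top}{\|a_i\|^2},\qquad \operatorname{tr}H_0=L .
$$
For $N\ge1$, an eigenvalue $\lambda$ of $H_0$ contributes at most $\log(1+\lambda/(\mu N^2))\le\lambda/(\mu N^2)$. The sum is at most $\kappa/N^2$, which equals $N$ at $N=\kappa^{1/3}$. ∎

## B Proof of Theorem 2 and Corollary 3

We first analyze one step. The estimates $\bar z$ and $C$ are included in the conditioning of $\mathbf E$. Under this conditioning, $\hat z$ and $w$ lie in bounded sets and the batch sizes have all moments. All conditional expectations below are therefore finite. We always apply Property 2 conditionally on $\mathcal A$, which fixes $\hat z$ and $w$, and then average over $\mathcal A$.

### B.1 The loss at the optimum

**Lemma 1.**
$$
\mathbf E\big[\phi(x^*)+\gamma(U^+-U)\big]\le-\frac\gamma2\mathbf E[\chi\mathcal E(w)]-\frac34Q .
$$

*Proof.* Property 2 with $\psi_i=f_i'(w)-f_i'(\tilde x)$ gives
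$$
\mathbf E\langle u,x^*-\hat z\rangle=-\gamma\,\mathbf E\big[\chi\langle f'(w),\hat z-x^*\rangle\big].
$$
The definition of $w$ implies $\hat z-x^*=(w-x^*)+m(w-\tilde x)+N(w-y)$. For any $x$, we have $\langle f'(w),w-x\rangle=f(w)-f(x)+D(x,w)$. Thus, with
$$
F:=m\big(f(w)-f(\tilde x)\big)+N\big(f(w)-f(y)\big),
$$
we obtain
$$
\mathbf E\langle u,x^*-\hat z\rangle=-\gamma\,\mathbf E\big[\chi(\mathcal E(w)+G+F)\big]. \tag{9}
$$

Next apply the triangle inequality and (3) to each summand of $v$. Property 2 with the scalars $\psi_i=D_i(x^*,y)+D_i(y,w)+D_i(x^*,w)$ yields
$$
\tfrac14\mathbf E|\langle v,x^*-y\rangle|\le\tfrac\gamma4\,\mathbf E\big[\chi\big(D(x^*,y)+D(y,w)+D(x^*,w)\big)\big]. \tag{10}
$$

Finally, the probabilities in line 7 give
$$
\gamma\,\mathbf E[U^+-U]=\gamma\,\mathbf E\big[\chi\big(F+\tfrac14D(x^*,w)-\tfrac14D(x^*,y)\big)\big]. \tag{11}
$$

The right sides of (9)–(11) sum to
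$$
\gamma\,\mathbf E\big[\chi\big(-\mathcal E(w)-G+\tfrac12D(x^*,w)+\tfrac14D(y,w)\big)\big].
$$
The lemma follows from $D(x^*,w)\le\mathcal E(w)$ and $D(y,w)\le G$. ∎

### B.2 The mass removed by a soft cut

Let $u_0,v_0$ be the left limits of $u(s),v(s)$ at $\chi$. Define the final jumps and the error of the hint by
$$
u_1:=u-u_0,\qquad v_1:=v-v_0,\qquad \xi:=u-v-\gamma\chi h .
$$

**Lemma 2.** *Almost surely,*
$$
\log Z\le-\eta(1-\chi)+\frac\eta{10}+\frac\sigma{40}\|\xi\|+2\sigma^2\big(\|u_1\|^2+\|v_1\|^2\big).
$$

*Proof.* The stopping rule and (5) imply
$$
\|u_0\|_\Sigma+\|v_0\|_\Sigma\le c,\qquad\text{and}\qquad\|u\|_\Sigma+\|v\|_\Sigma\ge\tfrac45c\ \text{ if }\chi<1. \tag{12}
$$
Let $X\sim\pi$ and $W:=\frac14\langle v,X-y\rangle$. Hölder's inequality with exponents $4,4,2$ gives
$$
\log Z\le-\langle u,z-\hat z\rangle+\tfrac14\log\mathbb E_\pi e^{-4\langle u_0,X-z\rangle}+\tfrac14\log\mathbb E_\pi e^{-4\langle u_1,X-z\rangle}+\tfrac12\log\mathbb E_\pi e^{-2|W|}. \tag{13}
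$$
We bound the four terms in turn.

*First term.* By (5),
$$
\|\hat z-z\|_{\Sigma^{-1}}\le\frac1{400}+\frac{\sqrt{3/2}}{80}\le\frac3{160},\qquad
\langle h,z-\hat z\rangle\ge\frac{\|h\|_C}{80}-\frac{\|h\|_\Sigma}{400}\ge\frac{\|h\|_\Sigma}{160}.
$$
Since $u=\gamma\chi h+v+\xi$ and $\Sigma\preceq\sigma^2I$,
$$
\langle u,z-\hat z\rangle\ge\frac{\|\gamma\chi h\|_\Sigma}{160}-\frac{3\|v+\xi\|_\Sigma}{160}\ge\frac{\|u\|_\Sigma}{160}-\frac{\|v\|_\Sigma+\sigma\|\xi\|}{40}.
$$

*Second term.* Integrating the tail bound of Property 1(ii) gives $\mathbb E_\pi|Y|^j\le e\,j!\,\rho^j$. For $\rho\le\frac12$, it follows that
$$
\mathbb E_\pi e^Y\le1+e\sum_{j\ge2}\rho^j\le1+6\rho^2 .
$$
Here $\rho=4\|u_0\|_\Sigma\le4c\le\frac12$, so the second term is at most $24\|u_0\|_\Sigma^2$.

*Third term.* By Property 1(i), it is at most $2\sigma^2\|u_1\|^2$.

*Fourth term.* It is zero if $v=0$. Otherwise $W$ has standard deviation $\rho=\|v\|_\Sigma/4$ and density at most $1/\rho$. Thus $\Pr(|W|<\rho/4)\le\frac12$, whatever the mean of $W$. Consequently
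$$
\mathbb E_\pi e^{-2|W|}\le\frac{1+e^{-\rho/2}}2=e^{-\rho/4}\cosh(\rho/4)\le e^{-\rho/4+\rho^2/32}.
$$
The fourth term is therefore at most
$$
-\frac{\|v\|_\Sigma}{32}+\frac{\|v\|_\Sigma^2}{1024}\le-\frac{\|v\|_\Sigma}{32}+\frac{\|v_0\|_\Sigma^2+\sigma^2\|v_1\|^2}{512}.
$$

Insert these bounds in (13). Using $\frac1{32}-\frac1{40}=\frac1{160}$ and the first part of (12), we get
$$
\log Z\le-\frac{\|u\|_\Sigma+\|v\|_\Sigma}{160}+24c^2+\frac\sigma{40}\|\xi\|+2\sigma^2\big(\|u_1\|^2+\|v_1\|^2\big).
$$
The first term is always nonpositive. When $\chi<1$, it is at most $-c/200=-\eta$ by (12). Finally, $24c^2\le\eta/10$. ∎

### B.3 Bounding the noise

**Lemma 3.**
$$
\sigma^2\,\mathbf E\big[\|u_1\|^2+\|v_1\|^2\big]\le2\theta Q,\qquad \sigma\,\mathbf E\|\xi\|\le4\sqrt{\theta Q},\qquad \sigma\,\mathbf E\|v\|_P\le3\sqrt{\theta Q}.
$$

*Proof.* Put
$$
V:=\frac1{bn}\sum_i\Big(\|f_i'(w)-f_i'(\tilde x)\|^2+\|f_i'(w)-f_i'(y)\|^2\Big).
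$$
By (2) and (4), $V\le\frac{2L}b\big(D(\tilde x,w)+D(y,w)\big)\le2\mu NG$. Hence
$$
\sigma^2\gamma^2\,\mathbf E[\chi V]\le\sigma^2\gamma^2\,\mathbf E[2\mu N\chi G]=2\theta Q. \tag{14}
$$

*The jumps.* Time stamps are almost surely distinct. Bounding the last squared jump by the sum of all squared jumps gives
$$
\|u_1\|^2+\|v_1\|^2\le\frac{\gamma^2}{b^2}\sum_{(s,i)\in\mathcal B,\ s\le\chi}\Big(\|f_i'(w)-f_i'(\tilde x)\|^2+\|f_i'(w)-f_i'(y)\|^2\Big).
$$
By Property 2, the right side has conditional expectation $\gamma^2\mathbf E[\chi V]$. Now apply (14).

*The hint.* Let $M$ be the martingale of Property 2 for $\psi_i=f_i'(y)-f_i'(\tilde x)$. Then $u(s)-v(s)=\gamma\big(sf'(y)+M(s)\big)$, so
$$
\xi=\gamma M(\chi)-\gamma\chi\big(h-f'(y)\big).
$$
The number $V_0:=\frac1{bn}\sum_i\|\psi_i\|^2$ is fixed before either batch is drawn. It satisfies $V_0\le2V$ for every value of $w$. Property 2, and the same variance identity for $\mathcal A$ at time $1$, give
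$$
\mathbf E\|M(\chi)\|^2=V_0\,\mathbf E\chi,\qquad \mathbf E\|h-f'(y)\|^2=V_0 .
$$
We apply Cauchy–Schwarz to both parts of $\xi$ and use $\chi^2\le\chi$. This needs no independence between $\chi$ and $h$, and yields
$$
\sigma\,\mathbf E\|\xi\|\le2\sigma\gamma\sqrt{V_0\,\mathbf E\chi}\le2\sigma\gamma\sqrt{2\,\mathbf E[\chi V]}\le4\sqrt{\theta Q}.
$$

*The cut direction.* Write $v=\gamma\chi\big(f'(w)-f'(y)\big)+\gamma M'(\chi)$, where $M'$ is the martingale for $\psi_i=f_i'(w)-f_i'(y)$. By (7) and (2),
$$
\|f'(w)-f'(y)\|_P^2\le2\mu N^2D(y,w)\le2\mu NG .
$$
Since $P\preceq I$, we also have $\mathbf E\|M'(\chi)\|_P^2\le\mathbf E[\chi V]$. By Cauchy–Schwarz, $\chi^2\le\chi$ and (14), each of the two parts contributes at most $\sqrt{2\theta Q}$ to $\sigma\,\mathbf E\|v\|_P$. The claim follows from $2\sqrt2\le3$. ∎

### B.4 Master inequality

Substituting Lemmas 1–3 in (8) gives
$$
\mathbf E\mathcal L^+-\mathcal L\le-\frac\gamma2\mathbf E[\chi\mathcal E(w)]-\eta(1-\mathbf E\chi)+\frac\eta{10}-\frac34Q+\Big(\frac34+\frac1{10}\Big)\sqrt{\theta Q}+4\theta Q .
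$$
Because $\sqrt{\theta Q}\le\theta+Q/4$, the three terms containing $Q$ total at most $\theta=\eta/10$. Therefore
$$
\mathbf E\mathcal L^++\frac\gamma2\mathbf E[\chi\mathcal E(w)]+\frac\eta2\le\mathcal L+\eta\,\mathbf E\chi. \tag{15}
$$

### B.5 Proof of Theorem 2

Consider a phase whose possibly random input satisfies $\mathbb E\,\mathcal E(x_0)\le\epsilon$. By induction, it suffices to bound the cost of this phase and to show that its output has expected error at most $\epsilon/2$.

**Initial value.** The formula for the relative entropy of two Gaussians, together with (7) and (4), gives
$$
\mathrm{KL}(\nu\|\pi_0)=\frac{\|x_0-x^*\|^2}{2\sigma^2}+\frac{\operatorname{tr}P-d-\log\det P}2\le\frac{N\gamma\,\mathcal E(x_0)}{2\theta}+\frac N2 .
$$
Also $U_0\le2N\mathcal E(x_0)$. Hence
$$
\mathbb E\mathcal L_0\le N\Big(\frac1{2\theta}+\frac52\Big)\le\frac{KN}{10}.
$$

**Summation.** Let $T$ be the number of steps, a priori possibly infinite. The event $\{T\ge t\}$ is determined before step $t$, and the total weight never exceeds $KN+1\le2KN$. Sum (15) over the first $\min\{T,t\}$ steps, take expectations, and drop the final nonnegative value of $\mathcal L$. Letting $t\to\infty$, monotone convergence gives
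$$
\frac\gamma2\,\mathbb E\sum_{t=1}^T\chi_t\mathcal E(w_t)+\frac\eta2\,\mathbb ET\le\frac{KN}{10}+2\eta KN\le\frac{KN}4. \tag{16}
$$
In particular, $\mathbb ET\le KN/(2\eta)=O(N)$, so the phase terminates almost surely.

**Error.** At termination $\sum_t\chi_t\ge KN$. By the output rule and (16),
$$
\mathbb E\,\mathcal E(x_{\rm out})\le\frac1{KN}\,\mathbb E\sum_{t=1}^T\chi_t\mathcal E(w_t)\le\frac1{2\gamma}=\frac\epsilon2 .
$$

**Cost.** Initialization takes one round and $n$ evaluations. A step takes at most three rounds, in lines 2, 4 and 7. Its conditional expected number of evaluations is at most $2b+3b+nm/N=6b$. The phase thus uses at most $1+3\,\mathbb ET=O(N)$ rounds and
$$
n+6b\,\mathbb ET=O(n+bN)=O(n+\sqrt{n\kappa})
$$
evaluations in expectation. ∎

### B.6 Proof of Corollary 3

Publish the queries of each nonempty round in a shared list. An iteration begins by claiming the next query through an atomic counter, and is idle if none remains. The iteration that completes the last outstanding query computes and publishes the next list before it ends. All answers are collected, so the schedule has no effect on the law of the iterates.

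Suppose a list has $q$ queries. They are claimed by the next $q$ iterations to start. By Assumption 1, at most $\tau$ further iterations start before all of these have ended. The round therefore costs at most $q+\tau$ iterations. By Theorem 2, a phase costs $O(n+\sqrt{n\kappa}+\tau N)$ iterations in expectation.

Since $\tau\le n$, we have $\tau\sqrt{\kappa/n}\le\sqrt{n\kappa}$. This proves the first claim. It also shows that $N=(n+\sqrt{n\kappa})/\tau$ is admissible under (6). The two special cases follow from Proposition 1 and
$$
n^{2/3}\kappa^{1/3}=n^{1/3}\big(\sqrt{n\kappa}\big)^{2/3}\le n+\sqrt{n\kappa}. \qquad ∎
$$

## C Proof of Theorem 4

We use a variant of the chain of Nesterov (2004). In both cases $f(x)=\frac\mu2\|x\|^2+q(x)$, where
$$
q(x):=\frac{\mu k^2}{16}\sum_{j=1}^{k-1}(x_j-x_{j+1})^2-\mu kx_1 .
$$
The function $q$ is convex and $\mu k^2/2$-smooth.

**Components for (a).** Let $S_i:=\{j:i\le np_j\}$ and
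$$
f_i(x):=\frac\mu2\sum_{j\in S_i}\frac{x_j^2}{p_j}+\mathbf 1_{\{i\le np_k\}}\frac{q(x)}{p_k}.
$$
If $i\le np_k$, then $S_i$ contains $1,\dots,k$. So the supports are exactly the $S_i$, the frequencies are the prescribed ones, and the average is $f$. Each of the two terms is $L/2$-smooth, because $\kappa p_d\ge2$ and $k^2\le\kappa p_k$.

**Components for (b).** Here $k\le n$. The function $q$ is a sum of $k$ convex functions of one linear form each. Partition the indices into $k$ groups of size at least $\lfloor n/k\rfloor\ge n/(2k)$, and assign one term to each group. For an index in a group of size $n'$, let $f_i$ be $\frac\mu2\|x\|^2$ plus $n/n'$ times the assigned term. This is a linear model with average $f$. Each component has smoothness constant at most $\mu+\mu k^3/2\le L$.

**Progress per round.** In both constructions, if $x$ is supported on the first $t$ coordinates, then every $f_i'(x)$ is supported on the first $t+1$. After $t$ rounds, the output $x$ of a zero-respecting algorithm is thus supported on the first $t$ coordinates.

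The case $t=0$ is immediate, so let $1\le t\le k/16$. Since $x_{t+1}=0$, Cauchy–Schwarz gives $\sum_{j\le t}(x_j-x_{j+1})^2\ge x_1^2/t$. Therefore
$$
f(x)\ge\frac{\mu k^2}{16t}x_1^2-\mu kx_1\ge-4\mu t\ge-\frac{\mu k}4 .
$$
On the other hand $f(0)=0$, and the indicator vector of $\{1,\dots,k\}$ shows that $f(x^*)\le-\mu k/2$. It follows that
$$
f(x)-f(x^*)\ge\tfrac12\big(f(0)-f(x^*)\big).
$$
Since $f$ is quadratic, $\mathcal E=2(f-f(x^*))$, which proves the theorem. ∎
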